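# MINIMAX OPTIMAL POLICY OPTIMIZATION WITH RARE POLICY SWITCHES AND A BURN-IN ALMOST LINEAR IN THE HORIZON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a $d$-dimensional linear Markov decision process (MDP) with horizon $H$, the minimax regret over $K$ episodes is $\tilde\Theta(d\sqrt{H^3K})$ when $K$ is large. For fixed $d$, the lower bound leaves room for learning as soon as $K$ is of order $H$, but every upper bound known to us is vacuous until $K$ is of order $H^2$. We close this gap up to a factor $H^{o(1)}$. For each integer $p\ge1$, we give a polynomial-time policy optimization algorithm with $\tilde O(dH)$ policy switches and regret
$$\tilde O\big(d\sqrt{H^3K}+d^{\,p+6}H^{2+1/p}\big).$$
The algorithm combines a critic that is optimistic only on average over episodes with a tree of exploration learners on shorter and shorter intervals of steps.

## 1 INTRODUCTION

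The OPORS algorithm (Anonymous) pairs an exponential-weights actor with an optimistic critic that is recomputed only $\tilde O(dH)$ times. In linear MDPs its regret is $\tilde O(d^2H^2\sqrt T)$, where $T=HK$. Cassel & Rosenberg (2024) obtained a smaller bound for policy optimization. Among value-based methods, He et al. (2023) and Agarwal et al. (2023) match the lower bound $\Omega(d\sqrt{H^3K})$ of Zhou et al. (2021).

These matching results apply only after a *burn-in*, the number of episodes needed for the leading term to dominate. For He et al. (2023) it is $d^{12}H^{13}$, whereas the lower bound is valid from $K\asymp d^2H$. In tabular MDPs, Zhang et al. (2024a) removed the burn-in altogether. In time-inhomogeneous linear MDPs we know of no method, efficient or not, with a nontrivial guarantee for $K=o(H^2)$. This leads to the following question.

> **Q**: *Can the minimax regret of linear MDPs be reached after a number of episodes that is almost linear in the horizon?*

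We show that it can, with an algorithm called *Delegated Exploration Policy Optimization* (DEPO). The table omits logarithms, and its last two columns show only the dependence on $H$.

| Algorithm | Regret | Nontrivial from | Minimax from |
|---|---|---|---|
| OPORS (Anonymous) | $d^2\sqrt{H^5K}$ | $H^3$ | – |
| Cassel & Rosenberg (2024) | $\sqrt{d^3H^4K}+\sqrt{dH^5K}$ | $H^3$ | – |
| Jin et al. (2020) | $\sqrt{d^3H^4K}$ | $H^2$ | – |
| He et al. (2023) | $d\sqrt{H^3K}+d^7H^8$ | $H^7$ | $H^{13}$ |
| **DEPO** | $d\sqrt{H^3K}+d^{p+6}H^{2+1/p}$ | $H^{1+1/p}$ | $H^{1+2/p}$ |
| Lower bound (Zhou et al., 2021) | $d\sqrt{H^3K}$ | $H$ | $H$ |

The contributions are the following.

- We prove minimax regret with a burn-in whose horizon exponent is arbitrarily close to the optimal value $1$ (Theorem 3.1). The guarantee comes with polynomial running time and $\tilde O(dH)$ policy switches.
- We construct a critic that *subtracts* the part of its confidence radius that fluctuates across episodes. A slowly growing bonus restores optimism on average.
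- Clipping of the critic can destroy this average optimism. We prevent that by delegating unfamiliar state-action pairs to a tree of learners of depth $p$.

## 2 PRELIMINARIES

**Notations.** Let $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $\|x\|_A=\sqrt{x^\top Ax}$. The projection of $x$ onto $[a,b]$ is $[x]_{[a,b]}$. The symbol $\lesssim$ hides absolute constants. For fixed $p$, $\tilde O$ hides a polynomial in $\log(dHK/\delta)$.

**Problem Formulation.** An episode has $H$ steps, which we call layers, and starts from a fixed state $s_1$. The state space is arbitrary, the action set $\mathcal A$ is finite, and rewards are deterministic, unknown and in $[0,1]$.

States in different layers are regarded as different, so layer subscripts can usually be dropped. For a pair $z=(s,a)$, we write $Pf(z)$ and $\mathrm{Var}_z f$ for the mean and variance of $f$ at the next state.

Fix a deterministic optimal policy $\pi^*$, with values $V^*$ and $Q^*$. If $\pi^k$ is the possibly history-dependent policy of episode $k$, then
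$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V^*(s_1)-V^{\pi^k}(s_1)\big).$$

## 3 LINEAR FUNCTION APPROXIMATION

**Assumption 1** (Linear MDP; Jin et al., 2020). *There is a known map $\phi$ into the unit ball of $\mathbb R^d$ such that $P(\cdot\mid z)=\langle\phi(z),\mu_h\rangle$ and $r(z)=\langle\phi(z),\theta_h\rangle$ at layer $h$. Here $\|\theta_h\|_2\le\sqrt d$, and $\|\int f\,d\mu_h\|_2\le\sqrt d\,\|f\|_\infty$ for bounded measurable $f$.*

In the algorithm and all proofs, **rewards are divided by $H$**, so that $V^*\in[0,1]$. Theorem 3.1 and its discussion use the original scale.

### 3.1 ALGORITHM: DEPO

Let $m$ be the smallest power of two with $m^p>H$, so $m\le2H^{1/p}$. For sufficiently large absolute constants $C_0,C_1,C_2$, chosen in that order, set
$$L=\lceil C_0\log(2dHK/\delta)\rceil,\qquad D=d^2L,\qquad \Gamma=C_2dL^3,\qquad \lambda=C_2d^4L^4,$$
$$\beta_0=128\,d^2L^4m\lambda,\qquad \alpha=HK\big(L+\log(2|\mathcal A|)\big),\qquad c_h=1+\frac{H+1-h}{H}.$$
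Constants hidden in $\lesssim$ may depend on $C_1$ but never on $C_2$.

**Tree of Learners.** A learner $v$ has an *entry layer* $g$, a *span* $n$ and a *rank* $\ell$. It acts on the range
$$J_v=\{g+1,\dots,g+n-1\}\cap[H].$$
The root has $g=0$, rank $p$, and span equal to the smallest power of two exceeding $H$.

Let $\rho(h)$ be the largest power of two dividing $h$. For each $h\in J_v$, learner $v$ has a child $v[h]$ with entry layer $h$, rank $\ell-1$ and span $\min\{\rho(h),\lceil n/m\rceil\}$. Children of different learners are distinct, even when their ranges coincide.

By induction, every span is a power of two, divides the entry layer, and is at most $m^\ell$. Thus learners of rank $0$ have empty ranges, and a child's range lies inside its parent's. Moreover,
$$\sum_{h\in J_v}\mathrm{span}(v[h])\le\sum_{h=1}^{n-1}\rho(h)=\tfrac n2\log_2n\le nL. \tag{1}$$
For a non-root learner define
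$$\tau_v=\frac1{2\Gamma^\ell\beta_0n},\qquad N_v=\frac{2dL}{\tau_v}=4\Gamma^\ell dL\beta_0n,$$
and let $N_{\rm root}=K$. The root uses the true reward. **All other learners use the reward $r\equiv0$**, and statements about them follow this convention.

**Widths.** Learner $v$ stores transitions at each layer of $J_v$ and, unless it is the root, at its entry layer. For each such layer it keeps a matrix $\Lambda_{v,h}$, initially $I$. The *width* of a pair $z$ at layer $h$ is $u_v(z)=\|\phi(z)\|_{\Lambda_{v,h}^{-1}}$.

When a transition $(z_i,r_i,s_i')$ is stored, let $u_i$ be the width of $z_i$ just before storage, and update
$$\tilde\phi_i=\phi(z_i)/u_i,\qquad \Lambda_{v,h}\leftarrow\Lambda_{v,h}+\tilde\phi_i\phi(z_i)^\top .$$
Here $u_i>0$, since $\phi(z_i)\neq0$ by Assumption 1.

**Delegation.** Each episode begins with the root in control. A learner that plays a pair on which the corresponding child has large width hands control to that child. Control is never returned.

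---
**Algorithm 1** DEPO, one episode

1. Set $v\leftarrow$ root and call $v$ (Algorithm 2).
2. **For** $h=1,\dots,H$:
   - If $h\notin J_v$, play a fixed default action and record nothing.
   - Otherwise:
     1. Play $a_h\sim\pi_v(\cdot\mid s_h)$ and let $z_h=(s_h,a_h)$.
     2. If $\hat u'(z_h)>\tau_{v[h]}$, where $\hat u'$ belongs to the current plan of $v$, set $v\leftarrow v[h]$ and call $v$. This is a *hand-over*.
     3. Record the transition for $v$ and all its ancestors.
3. Store all recorded transitions.
---

A recorded step is an *own step* of $v$ if $v$ chose the action and did not hand over. The remaining recorded steps in $J_v$ are *delegated steps*. Each call of $v$ therefore produces consecutive own steps followed, if there is a hand-over, by consecutive delegated steps.

With each transition in $J_v$, learner $v$ also stores a number $y_i$. For an own step, $y_i=r_i+V(s_i')-V(s_i)$, where $V$ is its value function during that call. For a delegated step, $y_i=0$.

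**Value Function Estimation and Policy Update.** For each $h\in J_v$, the learner keeps an *account* $\omega_h$, initially $1$.

---
**Algorithm 2** The $j$-th call of learner $v$

**If** $j=1$, or for some $h\in J_v$ one of $\det\Lambda_{v,h}$, $\det\Lambda_{v[h],h}$, $\omega_h$ has doubled since the last plan was completed, **make a new plan.** Set $V=0$ at the layer following $J_v$. For $h\in J_v$ in decreasing order, with sums over the transitions stored by $v$ at layer $h$:

1. Freeze the widths $\hat u\leftarrow u_v$ and $\hat u'\leftarrow u_{v[h]}$ at layer $h$.
2. $\hat w_h\leftarrow\Lambda_{v,h}^{-1}\sum_i\tilde\phi_i\,(r_i+V(s_i'))$.
3. $\gamma_h\leftarrow C_1\sqrt{L\,(L+\sum_iy_i^2)}$.
4. $\beta_h\leftarrow C_1\sqrt{D\,\big(D+\min_{\|w\|_2\le3\sqrt d}\sum_i(r_i+V(s_i')-\phi(z_i)^\top w-y_i)^2\big)}$.
5. $\omega_h\leftarrow\omega_h+\beta_h^2/(\lambda j)$ and $\hat\omega_h\leftarrow\omega_h$.
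6. $Q(z)\leftarrow\Big[\max\big\{\phi(z)^\top\hat w_h+(\beta_0+\hat\omega_h+\gamma_h-\beta_h)\,\hat u(z),\ \ 2\hat u'(z)/\tau_{v[h]}-2\big\}\Big]_{[0,c_h]}$.
7. $V(s)\leftarrow\max_aQ(s,a)$.
8. Update $\pi_v(a\mid s)\propto\big(\pi_v(a\mid s)+1/|\mathcal A|\big)\,e^{\alpha Q(s,a)}$, where $\pi_v$ is initially uniform.

**Otherwise** keep the plan, and set $\omega_h\leftarrow\omega_h+\beta_h^2/(\lambda j)$ for all $h\in J_v$.

---

As in OPORS, the actor uses the current critic and a large step size, so it is nearly greedy. The improvement comes from the critic and the delegation rule.

### 3.2 REGRET ANALYSIS

**Theorem 3.1** (Regret bound of DEPO). *Let Assumption 1 hold. For all integers $p,K\ge1$ and all $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathrm{Regret}(K)\lesssim dL^{3/2}\sqrt{H^3K}+\Gamma^{\,p+6}H^{2+1/p},$$
*where $L=O(\log(2dHK/\delta))$ and $\Gamma=O(dL^3)$. The algorithm switches its policy at most $4dHL^{p+1}$ times. Its running time is polynomial in $d,H,K,|\mathcal A|,p$ and $\log(1/\delta)$.*

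**Discussion of Theorem 3.1.** The leading term is $\tilde O(dH\sqrt T)$, which is smaller than the OPORS bound by a factor $dH$. Already for $p=1$, the additive term is $\tilde O(d^7H^3)$, against $\tilde O(d^7H^8)$ in He et al. (2023). For general $p$, the burn-in is $\tilde O(d^{2p+10}H^{1+2/p})$.

For $H\geq 2$, the choice $p=\lceil\sqrt{\log H/\log\Gamma}\,\rceil$ gives
$$\mathrm{Regret}(K)\lesssim dL^{3/2}\sqrt{H^3K}+\Gamma^7H^2\exp\big(2\sqrt{\log H\,\log\Gamma}\big).$$
If $d$ and $L$ are $H^{o(1)}$, the burn-in is therefore $H^{1+o(1)}$. The exponent $1$ cannot be lowered, because the lower bound of Zhou et al. (2021) forces regret $\Omega(HK)$ at $K\asymp d^2H$.

The theorem does not remove the burn-in entirely. Its dependence on $d$ grows with $p$. When $d$ is large relative to $H$, there is a range of $K$ in which earlier bounds remain smaller.

### 3.3 Proof Sketch

The regression error is at most $(\gamma_h+\beta_h)\hat u$. The radius $\gamma_h$ never decreases, and it produces the minimax term. The radius $\beta_h$ is small on average over layers, but different plans can concentrate it on different layers. Paying for its largest value at every layer would cost an extra power of $H$. DEPO therefore subtracts it, and we must control the resulting pessimism along optimal trajectories.

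Fix a learner. A superscript $j$ denotes a quantity in force during its $j$-th call, after Algorithm 2 has run. In particular, $u^j$ is its current, unfrozen width. For $z=(s,a)$ at layer $h$, define the *debt* and the *bonus*
$$x_h^j=\frac{2(\beta_h^j)^2}{\hat\omega_h^j},\qquad b^j(z)=2(\beta_0+\omega_h^j+2\gamma_h^j)\,u^j(z)+V^j(s)-Q^j(z).$$

**Lemma 3.2** (Widths, debts and policy switches). *The following hold surely.*

*(a) Widths are at most $1$ and never increase. At each layer $\sum_iu_i\le dL$, and every stored transition satisfies $\|\tilde\phi_i\|_{\Lambda_{v,h}^{-1}}\le1$.*

*(b) A parent's width is at most its child's width, at every layer that the child stores.*

*(c) During a call, each frozen width lies between the corresponding current width and twice that width.*

*(d) Learner $v$ is called at most $N_v$ times. At most $4dHL^{p+1}$ plans are made in total.*

*(e) $\sum_{i\le j}x_h^i\le\lambda Lj$ for all $j$ and $h$.*

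A pair $z$ at layer $h\in J_v$ is *familiar* to $v$ if $u_{v[h]}(z)\le2\tau_{v[h]}$. A familiar pair stays familiar. The remaining lemmas hold on an event $\mathcal E$ of probability at least $1-\delta$, defined in Appendix B.2.

**Lemma 3.3** (Bellman errors). *For every call $j$ and every pair $z=(s,a)$ at a layer $h\in J_v$,*
$$Q^j(z)\ge\min\big\{c_h,\ r(z)+PV^j(z)+(\beta_0-x_h^j)u^j(z)\big\}, \tag{2}$$
$$V^j(s)\ge r(z)+PV^j(z)-2\beta^j_h\hat u^j(z). \tag{3}$$
*If $z$ is unfamiliar, then $Q^j(z)=c_h$. If $z$ does not trigger a hand-over, then*
$$V^j(s)\le r(z)+PV^j(z)+b^j(z). \tag{4}$$

Let $Y^j$ be the sum of $b^j$ over the own steps of call $j$, plus $2$ if $v$ hands over in that call. Put $\mathcal B=\sum_jY^j$. Let $s^j$ be the state at layer $g+1$ in call $j$, and let $j'\le j$ be the call at which the plan in force was made. Define
$$\Xi_j=\Big(\sum_{i<j'}(V^j-V^i)(s^i)\Big)_+,\qquad\Xi=\sum_j\Xi_j/j.$$

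**Lemma 3.4** (Total bonus). *Every learner with a nonempty range satisfies*
$$\mathcal B\lesssim\sum_{h\in J_v}N_{v[h]}+dL\beta_0n+dL^{3/2}\sqrt{nN_v}+\frac{\Xi}{C_2dL^2}. \tag{5}$$
*For the root,*
$$\sum_k\big(V^k(s_1)-V^{\pi^k}(s_1)\big)_+\lesssim\mathcal B+L. \tag{6}$$
*For any other learner, with $z^j$ the pair that triggered its $j$-th call,*
$$\sum_jPV^j(z^j)\lesssim\mathcal B+L. \tag{7}$$

Along a trajectory, debts matter only before the first unfamiliar pair. To measure them, fix the entire run of the algorithm, and let $u_v^{(k)}$ be the width at the start of episode $k$. Draw a fresh trajectory $(z_h)_{h\in J_v}$ by following $\pi^*$. Let $k_h$ be the first episode at whose start all of $z_{g+1},\dots,z_h$ are familiar to $v$, or $\infty$ if there is none. The *exposure* of the trajectory is
$$M=\sum_{h\in J_v:\,k_h<\infty}u_v^{(k_h)}(z_h).$$
The definition of familiarity alone gives only $\beta_0M\le n$. The tree replaces $n$ by roughly $m$.

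**Lemma 3.5** (Exposure). *For every learner and every starting state at layer $g+1$,*
$$\mathbb E_{\pi^*}[\beta_0M]\le4mL,\qquad\mathbb P_{\pi^*}(\beta_0M>2mL^2)\le m2^{-L}.$$

When the exposure is small, the fixed bonus $\beta_0$ repays the root's debts despite clipping.

**Lemma 3.6** (Optimism on average). *For the root, $\sum_{i\le k}\big(V^i(s_1)-V^*(s_1)\big)\ge-1$ for every $k\le K$.*

Theorem 3.1 follows from Lemmas 3.4 and 3.6. Appendix B contains all the proofs.

## 4 CONCLUSION

DEPO attains the minimax regret of linear MDPs after a burn-in that is almost linear in the horizon, with rare policy switches and polynomial running time. It remains open whether $\tilde O(d\sqrt{H^3K})$ holds for every $K$, and even whether an additive term $\mathrm{poly}(d)H^2$ is possible. We have not treated adversarial initial states or general function approximation, and the constants are not tuned for practical use.

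## REFERENCES

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- A. Agarwal, Y. Jin, T. Zhang. VOQL: Towards optimal regret in model-free RL with nonlinear function approximation. COLT, 2023.
- Anonymous. Provably efficient policy optimization with rare policy switches. Manuscript.
- B. Awerbuch, R. Kleinberg. Adaptive routing with end-to-end feedback. STOC, 2004.
- M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.
- R. Brafman, M. Tennenholtz. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. JMLR, 2002.
- A. Cassel, A. Rosenberg. Warm-up free policy optimization. arXiv:2407.03065, 2024.
- Y. Chen, Y. Chi, J. Fan, G. Li, Y. Wei, Y. Yan. Statistical foundations of reinforcement learning: A non-asymptotic perspective. arXiv:2610.41903, 2026.
- P. Fenwick. A new data structure for cumulative frequency tables. Software: Practice and Experience, 1994.
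- D. Freedman. On tail probabilities for martingales. Annals of Probability, 1975.
- J. He, D. Zhou, T. Zhang, Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. NeurIPS, 2022.
- J. He, H. Zhao, D. Zhou, Q. Gu. Nearly minimax optimal reinforcement learning for linear Markov decision processes. ICML, 2023.
- C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.
- T. Jin, J. Liu, C. Rouyer, W. Chang, C.-Y. Wei, H. Luo. No-regret online reinforcement learning with adversarial losses and transitions. NeurIPS, 2023.
- A. Kulkarni, K. Nguyen, W. Chang, Y. Dai. Introducing feedback delays to non-delayed adversarial MDPs. arXiv:2611.17214, 2026.
- O. Levy, A. Rosenberg, A. Cohen, Y. Mansour. Improved regret in adversarial MDPs via model-free self-normalized policy optimization. arXiv:2611.36067, 2026.
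- U. Sherman, A. Cohen, T. Koren, Y. Mansour. Rate-optimal policy optimization for linear Markov decision processes. arXiv:2308.14642, 2023.
- T. Wang, D. Zhou, Q. Gu. Provably efficient reinforcement learning with linear function approximation under adaptivity constraints. NeurIPS, 2021.
- D. Woodruff, T. Yasuda. Online Lewis weight sampling. SODA, 2023.
- Z. Zhang, Y. Zhou, X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. NeurIPS, 2020.
- Z. Zhang, Y. Chen, J. Lee, S. Du. Settling the sample complexity of online reinforcement learning. COLT, 2024a.
- Z. Zhang, J. Lee, Y. Chen, S. Du. Horizon-free regret for linear Markov decision processes. arXiv:2403.10738, 2024b.
- H. Zhao, J. He, D. Zhou, T. Zhang, Q. Gu. Variance-dependent regret bounds for linear bandits and reinforcement learning. COLT, 2023a.
- H. Zhao, J. He, Q. Gu. A nearly optimal and low-switching algorithm for reinforcement learning with general function approximation. arXiv:2311.15238, 2023b.
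- Q. Zhao, Q. Di, J. He, H. Zhao, K. Ji, Q. Gu. Efficient variance-aware reinforcement learning in time-inhomogeneous linear MDPs. arXiv:2611.23596, 2026.
- D. Zhou, Q. Gu, C. Szepesvári. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. COLT, 2021.

# A ADDITIONAL RELATED WORKS

**RL with Linear Function Approximation.** The closest results are the minimax bounds of He et al. (2023), Agarwal et al. (2023) and Zhao et al. (2023b), which use variance-weighted regression and pointwise optimism. Zhao et al. (2026) make the leading term depend on realized variances. The horizon-free bound of Zhang et al. (2024b) requires the same transition kernel at every step. Chen et al. (2026) survey burn-in costs in online RL.

**Policy Optimization.** Sherman et al. (2023) and Cassel & Rosenberg (2024) obtain $\sqrt K$ regret in linear MDPs, including adversarial losses with full information. Kulkarni et al. (2026) and Levy et al. (2026) handle adversarial losses with bandit feedback. We consider only fixed rewards.

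**Origins of the Techniques.**

- The determinant test is from Abbasi-Yadkori et al. (2011) and Wang et al. (2021). The covering argument is from Jin et al. (2020).
- Inverse-width weights appear in He et al. (2022), and are a form of online $\ell_1$ Lewis weights (Woodruff & Yasuda, 2023).
- Lemma C.2, and its use to avoid variance weights, adapt Zhao et al. (2023a).
- Splitting a value function into a reference and a remainder follows Azar et al. (2017), Zhang et al. (2020) and He et al. (2023). Our reference changes from sample to sample.
- Giving unfamiliar pairs maximal value is the idea of R-max (Brafman & Tennenholtz, 2002). Bonuses that compensate a bias only in aggregate appear in Jin et al. (2023).
- The intervals of length $\rho(h)$ are those of Fenwick (1994).

# B ANALYSIS FOR THEOREM 3.1

The normalized regret is at most $K$. For the regret bound, and hence in Lemmas 3.3–3.6, we may therefore assume
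$$K\ge\Gamma^{p+6}H^{1+1/p}. \tag{8}$$
By (1), the spans of all learners sum to at most $\sum_{i=0}^p2HL^i\le4HL^p$. Under (8) there are thus at most $K$ learners. Also $\beta_0\le K$, $m\lambda L\le K$ and $1/\tau_v\le K^2$.

### B.1 PROOF OF LEMMA 3.2

(a) The matrices start at $I$ and increase in the semidefinite order. This gives the first claim. It also gives the last, because $\|\tilde\phi_i\|_{\Lambda^{-1}}=1$ just before storage.

An update raises the operator norm of $\Lambda$ by at most $\|\phi(z_i)\|_2^2/u_i\le\|\Lambda\|^{1/2}$, so $\|\Lambda\|\le(K+1)^2$. It multiplies the determinant by $1+u_i$. Hence
$$\sum_iu_i\le2\sum_i\log(1+u_i)\le4d\log(K+1)\le dL.$$

(b) We show by induction over episodes that the parent's matrix dominates the child's. Every transition stored by the child is stored by the parent in the same episode. By the induction hypothesis, the parent gives it at least as large a weight $1/u_i$.

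(c) The relevant determinants have not doubled since the plan was made, so Lemma C.4(a) applies.

(d) A call of a non-root learner $v$ stores a transition at its entry layer. By (c), this transition has $u_i>\tau_v/2$. By (a), there are at most $2dL/\tau_v=N_v$ calls.

Taking $w=0$ in line 4 gives $\beta_h^2\le C_1^2D(D+16K)$. Since $\sum_{j\le K}1/j\le L$ and $C_2\ge C_1^2$, it follows that $\omega_h\le18K$. For each $h$, the two determinants and the account therefore double at most $dL$ times altogether. A learner makes at most $ndL$ plans, and summing the spans proves the claim.

(e) If call $i$ makes a plan, then $\omega^i_h=\hat\omega^i_h$. Otherwise $\omega_h^{i-1}<2\hat\omega_h^i$, and the new increment is at most the increment made with the plan, which is at most $\hat\omega_h^i$. In both cases $\omega^i_h\le3\hat\omega^i_h$. Therefore
$$\sum_{i\le j}x_h^i\le6\lambda\sum_{i\le j}i\,\frac{\omega_h^i-\omega_h^{i-1}}{\omega_h^i}\le6\lambda j\log(18K)\le\lambda Lj.\qquad\square$$

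### B.2 CONCENTRATION

Fix a learner $v$ and a layer $h\in J_v$. Each call stores at most one transition there, so we index transitions by their call. Let
$$R_i=\begin{cases}V^i&\text{for an own step},\\0&\text{for a delegated step}.\end{cases}$$
The function $R_i$, the vector $\tilde\phi_i$ and the decision to record are all determined before $s_i'$ is drawn. Write
$$\eta_i(f)=f(s_i')-Pf(z_i),\qquad\psi(x)=4x-x^2,$$
$$\zeta_i(V,w)=r_i+V(s_i')-\phi(z_i)^\top w-y_i.$$
The symbol $\mathbb E_i$ averages over $s_i'$ alone, with all functions held fixed.

Every value function of $v$ at layer $h+1$ belongs to the deterministic class $\mathcal V$ of functions
$$s\mapsto\max_a\Big[\max\big\{\phi(s,a)^\top w'+\kappa_1\|\phi(s,a)\|_{A_1},\ \kappa_2\|\phi(s,a)\|_{A_2}-2\big\}\Big]_{[0,c_{h+1}]},$$
where $\|w'\|_2,|\kappa_1|,|\kappa_2|\le K^3$ and $0\preceq A_1,A_2\preceq I$.

There are $O(d^2)$ parameters, and $|\|\phi\|_A-\|\phi\|_{A'}|\le\|A-A'\|^{1/2}$. Thus $\mathcal V\times\{\|w\|_2\le3\sqrt d\}$ has a $K^{-3}$-net, in the supremum and Euclidean norms, of size $e^{O(d^2\log K)}\le e^D$.

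Let $\mathcal E$ be the event on which the following hold for all learners, all layers and all initial segments of the data.

- **(E1)** With $\iota=L$: Lemma C.2 for $\eta_i(R_i)$, Lemma C.1(a) for $\eta_i(\psi(-R_i))$, and Lemma C.1(b) for $y_i^2$.
- **(E2)** With $\iota=2D$, for all $(V,w)$ in the net: Lemma C.2 for $\eta_i(V-R_i)$, Lemma C.1(a) for $\eta_i(\psi(V-R_i))$, and Lemma C.1(b) for $\min\{\zeta_i(V,w)^2,64\}$.
- **(E3)** With $\iota=L$: Lemma C.1(b) for $\min\{Y^j,2\}$. For the root we condition on the start of the episode. For other learners we condition on the history up to the triggering pair $z^j$, before its transition.
- **(E4)** Every action drawn by a learner satisfies $V^j(s)-Q^j(s,a)\le1/(HK)$.

By line 8, a single draw violates (E4) with probability at most $2|\mathcal A|e^{-\alpha/(HK)}=e^{-L}$. A union bound gives $\mathbb P(\mathcal E^c)\le K^{O(1)}e^{-L}\le\delta$.

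Replacing $(V,w)$ by its nearest net point changes every sum in (E2) by $O(1)$. For the vector sum this uses $\|\tilde\phi_i\|_{\Lambda^{-1}}\le1$. Hence (E2) holds for all $(V,w)$, with larger absolute constants. From now on we fix a run in $\mathcal E$.

### B.3 PROOF OF LEMMA 3.3

Consider a plan at layer $h$, with next-layer function $V$ and matrix $\Lambda$. By Assumption 1, $r+PV=\phi^\top w^*$ for some $\|w^*\|_2\le3\sqrt d$. Since $\Lambda=I+\sum_i\tilde\phi_i\phi(z_i)^\top$,
$$\Lambda(\hat w_h-w^*)=\sum_i\tilde\phi_i\,\eta_i(R_i)+\sum_i\tilde\phi_i\,\eta_i(V-R_i)-w^*. \tag{9}$$

The number $y_i$ differs from $R_i(s_i')$ by a quantity that does not depend on $s_i'$. By (E1),
$$\sum_i\mathrm{Var}_{z_i}R_i\le\sum_i\mathbb E_iy_i^2\lesssim L+\sum_iy_i^2.$$
So the first term of (9) has $\Lambda^{-1}$-norm at most $\gamma_h$.

Likewise $\zeta_i(V,w)$ is a shift of $(V-R_i)(s_i')$, and it ranges over an interval of length at most $4$. Either this interval lies in $[-8,8]$, or $\zeta_i^2\ge16$ throughout it. In both cases $\mathbb E_i\min\{\zeta_i^2,64\}\ge\mathrm{Var}_{z_i}(V-R_i)$. By (E2), for every $\|w\|_2\le3\sqrt d$,
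$$\sum_i\mathrm{Var}_{z_i}(V-R_i)\lesssim D+\sum_i\zeta_i(V,w)^2.$$
So the last two terms of (9) together have $\Lambda^{-1}$-norm at most $\beta_h$. These two requirements fix $C_1$, and give
$$|\phi^\top\hat w_h-r-PV|\le(\gamma_h+\beta_h)\hat u.$$

The first argument of the maximum in line 6 therefore lies between
$$r+PV+(\beta_0+\hat\omega_h-2\beta_h)\hat u\qquad\text{and}\qquad r+PV+(\beta_0+\hat\omega_h+2\gamma_h)\hat u.$$
The four claims now follow.

- The inequality $\hat\omega_h-2\beta_h\ge-\beta_h^2/\hat\omega_h$ and Lemma 3.2(c) give (2).
- Since $r+PV\le1/H+c_{h+1}=c_h$, the lower estimate gives (3).
- At an unfamiliar pair, the second argument of the maximum exceeds $2\ge c_h$.
- At a pair that triggers no hand-over, the second argument is nonpositive. The upper estimate is nonnegative, so it gives (4). $\square$

### B.4 PROOF OF LEMMA 3.4

Sums $\sum_{h,i}$ run over stored transitions at all layers of $J_v$.

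**Step 1: the radii $\gamma_h$.** For an own step, apply Lemma C.3 to $X=-V^i$. By (4), we may take $e=r_i+b^i(z_i)$. With $q_i=\mathbb E_i(V^i(s_i')-V^i(s_i))^2$, this yields
$$q_i\le\psi(-V^i(s_i))-\psi(-V^i(s_i'))+\eta_i(\psi(-V^i))+8r_i+8b^i(z_i).$$
Within one call, the first two terms telescope to at most $12$, and the rewards sum to at most $1$. By (E1) and Lemma C.3, the noise terms at each layer sum to at most $\frac12\sum_iq_i+O(L)$. Hence $\sum_{h,i}q_i\lesssim N_v+\mathcal B+nL$, where only own steps are counted.

We have $\mathbb E_iy_i^2\le2q_i+2r_i$ for own steps, and $y_i=0$ otherwise. By (E1), the final values of the nondecreasing radii $\gamma_h$ satisfy
$$\sum_h\gamma_h^2\lesssim L\,(N_v+\mathcal B+nL). \tag{10}$$

**Step 2: the radii $\beta_h$.** Suppose call $j$ makes a plan. For a transition of an earlier call $i$ at layer $h$, define
$$X_i=V^j-R_i,\qquad q_i=\mathbb E_i\big(X_i(s_i')-X_i(s_i)\big)^2,$$
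$$e_i=\min\{2,\,2\beta_h^ju_i\}+\min\{2,\,b^i(z_i)\}\,\mathbf 1\{\text{own step}\}.$$
Write $\Delta^l=V^l(s_i)-r_i-PV^l(z_i)\in[-2,2]$ for $l\in\{i,j\}$.

By (3), $-\Delta^j$ is at most the first term of $e_i$. By (4), on an own step $\Delta^i$ is at most the second term. The difference $X_i(s_i)-PX_i(z_i)$ equals $\Delta^j-\Delta^i$ on an own step and $\Delta^j+r_i$ on a delegated step. In both cases it is at least $-e_i$, so Lemma C.3 gives
$$q_i\le\psi(X_i(s_i))-\psi(X_i(s_i'))+\eta_i(\psi(X_i))+8e_i.$$
We sum the three contributions separately.

- If call $i$ has no hand-over, then $X_i$ vanishes after the last layer of $J_v$. The first two terms telescope to $\psi((V^j-V^i)(s^i))\le4(V^j-V^i)(s^i)$. If there is a hand-over, the own and delegated parts telescope separately. This adds at most $28$, since $\psi\in[-12,4]$. There are at most $\mathcal B/2$ hand-overs.
- By (E2) and Lemma C.3, the noise terms at each layer sum to at most $\frac12\sum_iq_i+O(D)$.
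- By Lemma 3.2(a), $\sum_{h,i}e_i\le2dL\sum_h\beta_h^j+\mathcal B$.

Consequently,
$$\sum_{h,i}(q_i+e_i)\lesssim\Xi_j+\mathcal B+dL\sum_h\beta_h^j+nD. \tag{11}$$

Next evaluate the objective of line 4 at $w^*$, where $|\zeta_i|\le4$. On a delegated step, $\zeta_i=\eta_i(X_i)$. On an own step, $\zeta_i=\eta_i(X_i)+\Delta^i$ and
$$|\Delta^i|\le|X_i(s_i)-PX_i(z_i)|+e_i.$$
Indeed, $\Delta^i\le e_i$, and $-\Delta^i=(\Delta^j-\Delta^i)-\Delta^j\le|\Delta^j-\Delta^i|+e_i$.

Since $e_i\le4$, both cases give $\mathbb E_i\zeta_i^2\le2q_i+8e_i$. By (E2) and (11),
$$\sum_h(\beta_h^j)^2\lesssim D\Big(\Xi_j+\mathcal B+dL\sum_h\beta_h^j+nD\Big).$$
Young's inequality absorbs the term that is linear in $\beta_h^j$, leaving
$$\sum_h(\beta_h^j)^2\lesssim D(\Xi_j+\mathcal B)+(DdL)^2n. \tag{12}$$
Neither $\beta^j_h$ nor $\Xi_j$ changes between plans, so (12) holds for every call.

**Step 3: the bonus.** By Lemma 3.2(a,d) and (E4), with the final values of $\omega_h$ and $\gamma_h$,
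$$\mathcal B\le2\sum_hN_{v[h]}+2dL\sum_h(\beta_0+\omega_h+2\gamma_h)+1.$$
By (10),
$$dL\sum_h\gamma_h\lesssim dL^{3/2}\sqrt{n(N_v+\mathcal B+nL)}.$$
By (12) and $\omega_h=1+\sum_j(\beta^j_h)^2/(\lambda j)$,
$$dL\sum_h\omega_h\lesssim dLn+\frac{dL}\lambda\big(D\Xi+DL\mathcal B+(DdL)^2Ln\big)\lesssim\frac{\Xi}{C_2dL^2}+\frac{\mathcal B}{C_2}+d^3L^2n.$$
For large $C_2$, the term $\mathcal B/C_2$ is absorbed on the left. Young's inequality absorbs $dL^{3/2}\sqrt{n\mathcal B}$ at a cost $O(d^2L^3n)$. All remaining multiples of $n$ are $O(dL\beta_0n)$. This proves (5).

**Step 4: the values.** Fix call $j$. By (4) and $V^j\le2$, every possible own step satisfies
$$V^j(s)\le r(z)+PV^j(z)+\min\{b^j(z),2\}.$$
Iterate this along the call. Stop at a hand-over, at the end of $J_v$, or as soon as the truncated bonuses sum to at least $2$.

At the stopping time, the truncated bonuses plus the remaining value are at most $3\min\{Y^j,2\}$. Indeed, they are always at most $6$, and they equal $Y^j$ when $Y^j<2$.

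Rewards are nonnegative. So $3\,\mathbb E\min\{Y^j,2\}$, conditioned as in (E3), bounds $V^j(s_1)-V^{\pi^j}(s_1)$ for the root, and bounds $PV^j(z^j)$ for any other learner. Summing with (E3) proves (6) and (7). $\square$

### B.5 COMPARISON WITH THE OPTIMAL POLICY

Fix a learner and a trajectory $(z_h)_{h\in J_v}$. Let $\sigma^j$ be the first layer whose pair is unfamiliar during call $j$, or $\infty$ if there is none. With sums over $h\in J_v$, define
$$G^j=\min\Big\{1,\ \mathbf 1\{\sigma^j<\infty\}+\beta_0\sum_{h<\sigma^j}u^j(z_h)\Big\},\qquad Z^j=\sum_{h<\sigma^j}x_h^j\,u^j(z_h).$$

**Lemma B.1.** *Let $V^\circ=V^*$ for the root and $V^\circ=0$ for other learners. For every state $s$ at layer $g+1$,*
$$V^j(s)-V^\circ(s)\ge\mathbb E_{\pi^*}[G^j-Z^j\mid s].$$

*Proof.* Define $G_h$ and $Z_h$ in the same way for the part of the trajectory that starts at layer $h$. Both vanish after $J_v$. We prove the claim at every layer by backward induction. Let $s$ be at layer $h$ and $z=(s,\pi^*(s))$. Then $V^\circ(s)=r(z)+PV^\circ(z)\le c_h-1$.

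If $z$ is unfamiliar, then $G_h-Z_h=1\le Q^j(z)-V^\circ(s)$.

Otherwise, (2) gives
$$V^j(s)-V^\circ(s)\ge\min\big\{1,\ (\beta_0-x^j_h)u^j(z)+P(V^j-V^\circ)(z)\big\}.$$
The variable $G_h-Z_h$ is at most $1$, and also at most $(\beta_0-x_h^j)u^j(z)+G_{h+1}-Z_{h+1}$. Take expectations and apply the induction hypothesis. $\square$

### B.6 PROOF OF LEMMA 3.5

For a non-root learner $v$, an episode $k$ and a pair $z$ at its entry layer, define
$$F_v^k(z)=\mathbb P_{\pi^*}\Big(\beta_0\sum_{h\in J_v}u_v^{(k)}(z_h)>1\ \Big|\ z\Big).$$
Call $v$ *sound* if, for all $k$ and $z$,
$$u_v^{(k)}(z)\le2\tau_v\quad\Longrightarrow\quad F_v^k(z)\le\frac1{2L}.$$
A learner with an empty range is sound and has zero exposure. The lemma then follows from the next two steps by induction on the rank.

**Step 1: if all children of $v$ are sound, then $v$ satisfies the exposure bounds.**

We cut the trajectory into *jumps*, starting at $h_1=g+1$. Stop if $h_i\notin J_v$ or $k_{h_i}=\infty$. Otherwise let $v'=v[h_i]$ and $k=k_{h_i}$, and consider the running sum of $\beta_0u_{v'}^{(k)}(z_h)$ over $h\in J_{v'}$.

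- If it ever exceeds $1$, the jump *fails*, and $h_{i+1}$ is the first layer at which it does so.
- Otherwise the jump *succeeds*, and $h_{i+1}=h_i+\mathrm{span}(v')$.

The layer $h_i$ is a stopping time for the trajectory, and $k$ is determined by the pairs up to that layer. The pair $z_{h_i}$ is familiar in episode $k$. By soundness and the Markov property, each jump fails with conditional probability at most $1/(2L)$.

For $h\ge h_i$ with $k_h<\infty$, we have $k_h\ge k$. On the layers $h_i\le h<h_{i+1}$, Lemma 3.2(a,b) therefore gives $u_v^{(k_h)}\le u_{v'}^{(k)}$. Layer $h_i$ contributes at most $2\beta_0\tau_{v'}\le1$ to $\beta_0M$, and the other layers of the jump contribute at most $1$ together. Hence $\beta_0M$ is at most twice the number of jumps.

Let $n_0=\lceil n/m\rceil$. A successful jump from $h$ lands on a multiple of $n_0$ if $\rho(h)\ge n_0$. Otherwise it lands on $h+\rho(h)$, where $\rho$ is at least twice as large. So any $L$ consecutive successes include a landing on a multiple of $n_0$. There are at most $m$ such multiples in $(g,g+n]$.

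Split the jumps into consecutive groups of $L$. Each group is free of failures with conditional probability at least $1/2$, and the process has stopped after $m$ such groups. The number of groups is thus stochastically dominated by a sum $\nu$ of $m$ geometric variables with parameter $1/2$.

We have $\mathbb E\nu=2m$ and $\mathbb P(\nu>mL)\le m2^{-L}$. Since $\beta_0M$ is dominated by $2L\nu$, both bounds follow.

**Step 2: a non-root learner that satisfies the exposure bounds is sound.**

We may assume that its range is nonempty, so $\ell\ge1$. Write $N=N_v$. Since $0\le V^j\le2$, we have $\Xi\le2N$. By (1) and the definition of $N$, each of
$$\sum_hN_{v[h]},\qquad dL\beta_0n,\qquad dL^{3/2}\sqrt{nN},\qquad L+\sqrt d$$
is at most $NL/\Gamma=N/(C_2dL^2)$. For large $C_2$, (5) and (7) therefore give
$$\sqrt d+\sum_jPV^j(z^j)\le\frac N{16dL^2}. \tag{13}$$

If $h<\sigma^j$, then call $j$ takes place in episode $k_h$ or later, so $u^j(z_h)\le u_v^{(k_h)}(z_h)$. Lemma 3.2(e) gives $\sum_jZ^j\le\lambda LNM$ on every trajectory. For pairs $z$ at the entry layer, put $f^j(z)=\mathbb E_{\pi^*}[Z^j\mid z]$. Then
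$$\sum_jf^j(z)\le4\lambda mL^2N/\beta_0\qquad\text{for every }z.$$

Each $f^j$ is nonnegative, and it is linear in $\phi(z)$ by Assumption 1. By Lemma C.4(b), there are at most $d$ pairs $\bar z_l$ such that $f^j(z)\le2\sum_lf^j(\bar z_l)$ for all $j$ and $z$. Hence
$$\sum_jf^j(z^j)\le\frac{8d\lambda mL^2N}{\beta_0}=\frac N{16dL^2}. \tag{14}$$

Fix an episode $k$ and a call $j$ before it. Widths never increase, so $G^j=1$ on the event that defines $F_v^k$. Lemma B.1 gives
$$F_v^k(z^j)\le PV^j(z^j)+f^j(z^j). \tag{15}$$

Finally, $F_v^k=\phi^\top w$ for some $\|w\|_2\le\sqrt d$. At the start of episode $k$, the entry-layer matrix is $\Lambda=I+\sum_j\tilde\phi_j\phi(z^j)^\top$, where $j$ runs over the earlier calls. By Lemma 3.2(a) and (13)–(15),
$$F_v^k(z)=\phi(z)^\top\Lambda^{-1}\Big(w+\sum_j\tilde\phi_jF^k_v(z^j)\Big)\le u_v^{(k)}(z)\Big(\sqrt d+\sum_jF_v^k(z^j)\Big)\le u_v^{(k)}(z)\,\frac N{8dL^2}.$$
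When $u_v^{(k)}(z)\le2\tau_v=4dL/N$, this is at most $1/(2L)$. $\square$

### B.7 PROOF OF LEMMA 3.6

For the root, calls and episodes coincide. On a trajectory of $\pi^*$, define
$$\bar u_h^i=\begin{cases}u_v^{(\max\{i,k_h\})}(z_h)&\text{if }k_h<\infty,\\0&\text{otherwise}.\end{cases}$$
This is nonincreasing in $i$, equals $u^i(z_h)$ when $h<\sigma^i$, and satisfies $\sum_h\bar u_h^i\le M$. Summation by parts with Lemma 3.2(e) gives
$$\sum_{i\le k}Z^i\le\sum_h\sum_{i\le k}x_h^i\bar u_h^i\le\sum_{i\le k}\lambda L\sum_h\bar u_h^i. \tag{16}$$

Suppose $\beta_0M\le2mL^2$, so that $\lambda LM\le1$. If $G^i=1$, then $\lambda L\sum_h\bar u_h^i\le G^i$. If $G^i<1$, then $\sigma^i=\infty$ and $G^i=\beta_0\sum_h\bar u_h^i$, so the same inequality holds. By (16), $\sum_{i\le k}(G^i-Z^i)\ge0$.

On all other trajectories, (16) and $M\le H$ give $\sum_{i\le k}(G^i-Z^i)\ge-\lambda LKH$. By Lemma 3.5, these trajectories have probability at most $m2^{-L}$. Lemma B.1 now yields
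$$\sum_{i\le k}\big(V^i(s_1)-V^*(s_1)\big)\ge-m\lambda LKH\,2^{-L}\ge-K^2H\,2^{-L}\ge-1.\qquad\square$$

### B.8 PROOF OF THEOREM 3.1

Consider the root. By Lemma 3.6, $\Xi_k\le k\,(V^k(s_1)-V^*(s_1))_++1$. Since $V^*\ge V^{\pi^k}$, inequality (6) gives
$$\Xi\le\sum_k\big(V^k(s_1)-V^*(s_1)\big)_++L\lesssim\mathcal B+L.$$
For large $C_2$, the resulting multiple of $\mathcal B$ in (5) is absorbed on the left.

By (1), $n\le2H$ and $\beta_0\le256\,C_2d^6L^8H^{1/p}$,
$$\sum_hN_{v[h]}+dL\beta_0n\le10\,\Gamma^{p-1}dL^2\beta_0H\lesssim\Gamma^{p+6}H^{1+1/p}.$$
Therefore
$$\mathcal B\lesssim dL^{3/2}\sqrt{HK}+\Gamma^{p+6}H^{1+1/p}.$$
By Lemma 3.6 and (6), the normalized regret is
$$\sum_k\big(V^*(s_1)-V^k(s_1)\big)+\sum_k\big(V^k(s_1)-V^{\pi^k}(s_1)\big)\lesssim\mathcal B+L.$$
Multiplying by $H$ gives the stated bound.

A learner's next plan depends only on completed episodes. The policy of an episode is thus fixed before it starts, and it changes only when some learner's plan is due for replacement. The doubling count in Lemma 3.2(d) bounds the number of such changes by $4dHL^{p+1}$.

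At most $p+1$ learners are called in an episode, and only learners that are called need to be created. A plan solves at most $H$ weighted regressions and $H$ least-squares problems over a ball. It evaluates value functions only at stored states. The actor at a visited state is computed from at most $K$ stored critics. Hence the running time is polynomial. $\square$

# C SUPPORTING LEMMAS

In the first two lemmas, sequences are adapted and have length at most $K$, $\mathbb E_i$ is the conditional expectation before the $i$-th term, and $\iota\ge1$.

**Lemma C.1** (Consequences of Freedman, 1975). *Each of the following holds for all $t$ simultaneously, with probability at least $1-O(K^2)e^{-\iota}$.*

*(a) If $\mathbb E_i\eta_i=0$ and $|\eta_i|\le64$, then $|\sum_{i\le t}\eta_i|\lesssim\sqrt{\iota(\iota+\Sigma_t)}$, where $\Sigma_t=\sum_{i\le t}\mathbb E_i\eta_i^2$.*

*(b) If $0\le\xi_i\le64$, then each of $\sum_{i\le t}\xi_i$ and $\sum_{i\le t}\mathbb E_i\xi_i$ is at most twice the other plus $O(\iota)$.*

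*Proof.* Freedman's inequality states that
$$\mathbb P\Big(\exists t:\ \Big|\sum_{i\le t}\eta_i\Big|\ge a,\ \Sigma_t\le\Sigma\Big)\le2\exp\Big(-\frac{a^2}{2\Sigma+128a}\Big).$$
A union bound over integer values of $\Sigma$ gives (a). For (b), apply (a) to $\xi_i-\mathbb E_i\xi_i$, whose conditional variance is at most $64\,\mathbb E_i\xi_i$, and use Young's inequality. $\square$

**Lemma C.2** (A variant of Zhao et al., 2023a). *Let $I=\Lambda_0\preceq\Lambda_1\preceq\cdots$ be adapted, and let $\tilde\phi_i$ be predictable with $\|\tilde\phi_i\|_{\Lambda_{i-1}^{-1}}\le1$. Let $\eta_i$ and $\Sigma_t$ be as in Lemma C.1(a). With probability at least $1-O(K^3)e^{-\iota}$, for all $t$,*
$$\Big\|\sum_{i\le t}\tilde\phi_i\eta_i\Big\|_{\Lambda_t^{-1}}\lesssim\sqrt{\iota(\iota+\Sigma_t)}.$$

*Proof.* Put $S_t=\sum_{i\le t}\tilde\phi_i\eta_i$, $A_t=\|S_t\|_{\Lambda_t^{-1}}$ and $\chi_t=S_{t-1}^\top\Lambda_{t-1}^{-1}\tilde\phi_t$. Then $A_t\le64K$, $|\chi_t|\le A_{t-1}$ and
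$$A_t^2\le\|S_t\|^2_{\Lambda_{t-1}^{-1}}\le A_{t-1}^2+2\chi_t\eta_t+\eta_t^2.$$
Apply Lemma C.1(a) to $[\chi_i/B]_{[-1,1]}\,\eta_i$ for each integer $B\in[64K]$. Apply Lemma C.1(b) to $\eta_i^2/64$.

Let $A=\max_{i\le t}A_i$ and take $B=\max\{1,\lceil A\rceil\}$. The truncation is then inactive up to time $t$, so
$$A^2\lesssim(A+1)\sqrt{\iota(\iota+\Sigma_t)}+\Sigma_t+\iota.$$
Solving for $A$ proves the claim. $\square$

**Lemma C.3** (One-step variance). *Let $X$ take values in $[-2,2]$, let $z=(s,a)$, and put $q=\mathbb E[(X(s')-X(s))^2\mid z]$. If $X(s)-PX(z)\ge-e$ for some $e\ge0$, then, with $\psi(x)=4x-x^2$,*
$$q\le\psi(X(s))-P[\psi(X)](z)+8e,\qquad\mathrm{Var}_z\psi(X)\le64q.$$

*Proof.* We have $\psi(x)-\psi(x')=\psi'(x)(x-x')+(x-x')^2$, and $0\le\psi'\le8$ on $[-2,2]$. Take $x=X(s)$ and $x'=X(s')$, and average over $s'$. The second bound holds because $\psi$ is $8$-Lipschitz. $\square$

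**Lemma C.4** (Two facts from linear algebra).

*(a) (Abbasi-Yadkori et al., 2011, Lemma 12.) If $A\succeq B\succ0$, then $\|x\|_{B^{-1}}^2\le\|x\|_{A^{-1}}^2\det A/\det B$ for all $x$.*

*(b) (Barycentric spanner; Awerbuch & Kleinberg, 2004.) Every bounded subset of $\mathbb R^d$ contains at most $d$ vectors such that each of its elements is a linear combination of them with coefficients in $[-2,2]$.*

For (b), work in the span of the set, and choose a basis from the set whose absolute determinant is at least half the supremum. Cramer's rule then bounds the coefficients by $2$.
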